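# Misinformation Regulation under Platform Competition When Only Network Statistics Are Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominant platform that limits how often a news source may lie risks losing the source, and part of its audience, to an unregulated rival. How strict the limit can be depends on the social network, which may be known only through aggregate statistics. In the model of Sasaki and Langbort, this article determines the strictest regulation that is safe on every network consistent with such statistics. The statistics can be any finite census of community types. Degrees are bounded, a positive fraction of users follow the source, and the census may miss a vanishing fraction of users. We prove that the source's worst-case audience on the rival is given exactly by a geometrically convergent sequence of linear programs, whose duals certify it with one score per community. For block models with fixed friend counts, the exact regulation is computable in polynomial time for fixed rational model parameters. The usual block-model prediction is the most optimistic one that the statistics allow. It can promise full truthfulness when almost no regulation is safe.

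## I. Introduction

Communities and public figures removed from mainstream social media often reappear elsewhere. Horta Ribeiro et al. [2] followed two banned Reddit communities to the sites where they regrouped, and several newer platforms compete for users through their moderation rules [3]. A platform that considers a rule against misinformation must therefore ask who would leave because of it.

Sasaki and Langbort [1] made this question quantitative. In their model, a sender engages in Bayesian persuasion [4], the dominant platform caps the sender's deceitfulness, and the sender may move to an unregulated rival. Users follow if the news and the friends they gain outweigh the friends they leave behind. The authors compute the strictest effective cap for lines, star chains and trees. Because the players may not know a large network exactly, they also study stochastic block models, under three assumptions on how the migration unfolds.

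Our goal is to find out what a platform with aggregate knowledge can guarantee. We suppose that it knows which kinds of communities exist, how common they are, and which kinds of links leave them. It does not know who is linked to whom across communities. We seek the strictest cap that retains the sender however these links are arranged, allowing the description to miss a vanishing fraction of users.

This question belongs to the study of threshold contagion, where Morris [5] identified cohesive groups as the obstacle to adoption. Cascades on networks with prescribed degree or community statistics are analyzed in [6]–[8], and our description of communities resembles the hierarchical configuration model [9]. These works concern a typical network with the given statistics. Worst cases have been approached through potential functions, in local interaction games [5], [10] and in the theory of spatially coupled codes [11]. News, however, benefits users asymmetrically and travels along paths. We will see that a potential-type test can then give the wrong answer.

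Several of our tools come from other fields. Linear programs over orders of moves appear in information design as sequential obedience [12]. Our dual variables play the role of supply rates in dissipativity analysis of interconnected systems [13]. Our lower bound uses a distribution that Gravin, Sun and Tang [14] constructed for online algorithms.

This article goes beyond [1] in three respects, all for bounded degrees and a sender followed by a positive fraction of users.

1. For every finite census, we determine the worst case exactly, with no assumption on the course of the migration (Proposition 1).
2. For block models with fixed friend counts, we give an exact algorithm, polynomial for fixed rational parameters, and a minimum-cut formula with an explicit error (Propositions 3 and 4).
3. We show that the block-model prediction is the best case. If the rival's interaction quality is at least the incumbent's and single friendships are worth little, almost no regulation is safe, however cohesive the blocks are (Proposition 5).

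Section II presents the model, and Section III proves the main result. Section IV examines the assumptions. Section V treats block models and examples.

## II. Model

### A. News Information from the Sender

Subsections A and B recall the model of [1]. The world state is $w\in\{0,1\}$, with $\mathrm{Prob}(w=1)=\mu$. A user earns $c$ for correctly guessing $0$ and $1-c$ for correctly guessing $1$, where $0<\mu<c<1/2$. The sender wants users to guess $1$. It always reports $1$ when $w=1$, and it reports $1$ with probability $\beta$ when $w=0$.

Users heed the report if and only if $\beta\le\beta':=\frac{\mu(1-c)}{(1-\mu)c}$, so we take $\beta\in[0,\beta']$. Receiving the report raises a user's expected payoff by
$$v(\beta)=\mu(1-c)-(1-\mu)c\beta .$$
The sender's utility is $\mu+(1-\mu)\beta$ times its *audience*, the expected number of receivers.

### B. Social Interaction and Platform Adoption

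A network is a finite simple graph on $n$ users, in which user $i$ has $D_i\ge1$ friends. Some users are *followers*, linked directly to the sender. We write $f_i=1$ for followers and $f_i=0$ for the others.

Suppose the set $X$ of users shares the sender's platform. For $i\in X$, let $d_X(i)$ be the length of a shortest path within $X$ from $i$ to a follower, or $\infty$ if there is none. User $i$ receives the report with probability $p^{d_X(i)}$, where $0<p<1$ and $p^\infty=0$. The audience is $R(X)=\sum_{i\in X}p^{d_X(i)}$. We write $R_{\mathbf A}$ for its value when $X$ contains everyone.

A friendship is worth $b_{\mathbf A}>0$ on the dominant platform $\mathbf A$ and $b_{\mathbf B}\ge0$ on the rival $\mathbf B$. Put $b=b_{\mathbf A}+b_{\mathbf B}$. Suppose the sender and the users in $X$ are on $\mathbf B$, and let $N_i(X)$ count the friends of $i$ in $X$. Then $i$ chooses $\mathbf B$ if and only if
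$$b\,N_i(X)+b_{\mathbf B}f_i+v(\beta)\,p^{d_{X\cup\{i\}}(i)}\ \ge\ b_{\mathbf A}D_i. \tag{1}$$
As in the linear network of [1], followers receive the report surely and count the sender as a contact, and ties favor $\mathbf B$.

Starting from $X_0=\emptyset$, all users apply (1) repeatedly. The left side increases with $X$, so the resulting sets $X_t$ increase to a fixed point $X(\beta)$. Let $R_{\mathbf B}(\beta)=R(X(\beta))$. Nobody moves unless $\beta$ lies in
$$\mathcal B=\{\beta\in[0,\beta']:\ v(\beta)+b_{\mathbf B}\ge b_{\mathbf A}\}.$$
For $\beta\in\mathcal B$, a follower with a single friend moves at once.

By [1, Proposition 2], the strictest cap on $\beta$ that keeps the sender on $\mathbf A$ is
$$\rho_{SE}=\max_{\beta\in\mathcal B}\Gamma\Big(\beta,\frac{R_{\mathbf B}(\beta)}{R_{\mathbf A}}\Big),\qquad 
\Gamma(\beta,\theta)=\max\Big\{0,\frac{(\mu+(1-\mu)\beta)\theta-\mu}{1-\mu}\Big\}. \tag{2}$$
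An empty maximum is $0$. The value $0$ means that truthfulness can be enforced, and the value $\beta'$ means that no regulation is effective.

### C. Network Statistics

Links between communities fall into finitely many *classes*. A link of class $\ell$, seen from its other end, has the *mirror* class $\bar\ell$. Mirroring is an involution, and a class may be its own mirror.

A *community type* $\tau$ is a finite graph on $|\tau|$ members, some marked as followers, together with finitely many *stubs*. Each stub $s$ is attached to a member, has a class $\ell_s$, and stands for a friendship with an outsider. Every member has at least one friend.

Types also record how the news currently spreads on $\mathbf A$. Each member $i$ has a label $d_i\in\{0,1,2,\dots\}$. The class of a stub determines the label of its member, so the mirror class determines the label of its outsider. Followers have label $0$. Any other member has a label one greater than the least label among its friends.

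**Definition 1.** *A census $\pi$ is a finite list of types with frequencies $\pi_\tau>0$ such that $\sum_\tau\pi_\tau|\tau|=1$ and the stubs of each class have the same total frequency as those of its mirror.*

The audience per user that the census reports is $r_{\mathbf A}=\sum_\tau\pi_\tau\sum_{i\in\tau}p^{d_i}$. Fix an integer $\Delta$ that is at least the number of friends of every member.

**Definition 2.** *A network $\varepsilon$-matches $\pi$ if every user has at most $\Delta$ friends and there are disjoint sets of users, called communities and each identified with a type, such that:*

1. *each community induces the graph and followers of its type, and the edges leaving each member correspond one-to-one to that member's stubs;*
2. *every edge between two communities has mirror classes at its ends;*
3. *the numbers $n_\tau$ of communities satisfy $\sum_\tau|\tau|\,|n_\tau-n\pi_\tau|\le\varepsilon n$.*

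Users in no community are *exceptional*. There are at most $\varepsilon n$ of them. The construction in Section III shows that matching networks exist for every $\varepsilon>0$.

**Definition 3.** *The strictest robust regulation is*
$$\rho_R=\lim_{\varepsilon\downarrow0}\ \sup\{\rho_{SE}(G):\ G\text{ $\varepsilon$-matches }\pi\}.$$

A cap above $\rho_R$ retains the sender on every network that matches the census closely enough. A cap below $\rho_R$ loses the sender on networks that match it arbitrarily well.

## III. Strictest Robust Regulation

### A. Histories of a Community

Let $\gamma$ be the least positive value of $b_{\mathbf A}D-bm$ over integers $0\le m\le D\le\Delta$. Let $K_0\ge0$ be the least integer with $\mu(1-c)p^{K_0+1}<\gamma$. News from a distance greater than $K_0$ never changes a decision in (1).

Fix $\beta$ and a depth $K\ge K_0$. An *event* is a pair $(i,k)$ with *level* $k\in\{0,\dots,K,\infty\}$. It is *true* in a network if $i\in X(\beta)$ and $d_{X(\beta)}(i)\le k$. Thus $(i,\infty)$ says that $i$ moves.

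For a set $S$ of events, let $m_i(S)$ count the friends $j$ of $i$ with $(j,\infty)\in S$. Put $k_i(S)=0$ if $i$ is a follower, and otherwise
$$k_i(S)=1+\min\{k:\ (j,k)\in S\text{ for a friend }j\text{ of }i\},$$
where $\min\emptyset=\infty$. We say that $S$ *justifies* $(i,\infty)$ if
$$b\,m_i(S)+b_{\mathbf B}f_i+v(\beta)p^{k_i(S)}\ge b_{\mathbf A}D_i. \tag{3}$$
It justifies $(i,k)$ with $k\le K$ if $(i,\infty)\in S$ and $k_i(S)\le k$. Enlarging $S$ preserves justification.

Now give each stub of a type its own outsider. A *history* $h$ of the type is a sequence of distinct events of members and outsiders in which each member event is justified by the preceding events. Outsider events need no justification. The audience of $h$ is
$$a(h)=\sum_{\text{members }i}p^{\min\{k:\,(i,k)\in h\}}.$$

The *transcript* $\sigma_s(h)$ of stub $s$ is the subsequence of $h$ that concerns the two ends of $s$, with the member renamed "in" and the outsider renamed "out". Exchanging these names in $\sigma$ gives its mirror $\bar\sigma$.

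Assign weights $x_{\tau h}\ge0$ to the histories of each type, and let
$$y(\ell,\sigma)=\sum_{\tau,h}x_{\tau h}\,\#\{s:\ \ell_s=\ell,\ \sigma_s(h)=\sigma\}.$$
Consider the finite linear program
$$P_K(\beta)=\max\Big\{\sum_{\tau,h}x_{\tau h}\,a(h):\ \ \sum_hx_{\tau h}=\pi_\tau\ \ \forall\tau,\quad y(\ell,\sigma)=y(\bar\ell,\bar\sigma)\ \ \forall\ell,\sigma\Big\}. \tag{4}$$
It is feasible, since all weight can be put on empty histories. We call its last condition the *mirror constraint*.

A *price system* is a real function with $\lambda(\ell,\sigma)=-\lambda(\bar\ell,\bar\sigma)$. It gives each type the *score*
$$\phi_\lambda(\tau)=\max_h\Big[a(h)+\sum_s\lambda(\ell_s,\sigma_s(h))\Big].$$
The mirror constraint says that $y$ is orthogonal to all price systems. Linear programming duality therefore gives
$$P_K(\beta)=\min_\lambda\sum_\tau\pi_\tau\phi_\lambda(\tau). \tag{5}$$

### B. The Worst Case

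Program (4) imposes only local bookkeeping. If its histories are glued together arbitrarily, communities can wait for one another in a cycle, and then none of them moves. Our main result is that this obstruction can be removed at vanishing cost.

**Proposition 1.** *For every census $\pi$ and every $\beta\in\mathcal B$, the limit $P(\beta)=\lim_{K\to\infty}P_K(\beta)$ exists, and*
$$\lim_{\varepsilon\downarrow0}\ \sup_{G\text{ $\varepsilon$-matches }\pi}\frac{R_{\mathbf B}(\beta)}{n}=P(\beta). \tag{6}$$
*For all $K\ge K_0$ we have $P_K(\beta)\le P(\beta)\le P_K(\beta)+p^{K+1}$. The strictest robust regulation is*
$$\rho_R=\max_{\beta\in\mathcal B}\Gamma\big(\beta,\,P(\beta)/r_{\mathbf A}\big), \tag{7}$$
*and the maximum can be restricted to an explicit set of $O(\Delta^2(K_0+1))$ values.*

*Proof.* Fix $\beta\in\mathcal B$ and $K\ge K_0$. The lemmata used below are in Appendix A.

*Step 1: upper bound.* Let $G$ $\varepsilon$-match $\pi$, and let $\lambda$ be a price system. By Lemma 1, the true events of $G$ can be listed so that each is justified by its predecessors. Restrict this list to the members of one community and their outside friends. If several stubs lead to the same user, repeat that user's events once for each stub. The result is a history $h$ of the community's type $\tau$.

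The members' contribution to $R_{\mathbf B}(\beta)$ is at most
$$a(h)+|\tau|p^{K+1}\ \le\ \phi_\lambda(\tau)-\sum_s\lambda(\ell_s,\sigma_s(h))+|\tau|p^{K+1}.$$
Sum over all communities. An edge between two communities has mirror classes and mirror transcripts at its ends, so its two prices cancel. At most $\Delta\varepsilon n$ stubs lead to exceptional users, and those users add at most $\varepsilon n$ to the audience. Hence
$$\frac{R_{\mathbf B}(\beta)}n\le\sum_\tau\pi_\tau\phi_\lambda(\tau)+p^{K+1}+O(\varepsilon), \tag{8}$$
uniformly in $G$. By (5), the left side of (6) is at most $P_K(\beta)+p^{K+1}$.

*Step 2: dating the events.* Let $x$ be any feasible point of (4), let $H$ bound the lengths of histories, and fix $\delta>0$. Lemma 3 provides a finitely supported law $\nu$ of integer sequences $t_1<\dots<t_H$ with the following property. The subsequence in any $j$ fixed positions has a law within total variation distance $\delta$ of the law $\nu_j$ of $(t_1,\dots,t_j)$.

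Take a large integer $u$. For each $\tau$, $h$ and $t$, create $\lfloor u\,x_{\tau h}\,\nu(t)\rfloor$ communities of type $\tau$, and give the $j$th event of $h$ the date $t_j$ in each of them. Below, $O(1)$ denotes quantities bounded independently of $u$.

Tag each stub with $(\ell,\sigma,z)$, where $\ell$ is its class, $\sigma$ its transcript, and $z$ the vector of dates of the events in $\sigma$. The mirror tag is $(\bar\ell,\bar\sigma,z)$. Let $Q(\ell,\sigma,z)$ count the stubs with a given tag. For fixed $\tau$, $h$ and $s$, the transcript occupies fixed positions in $h$. Therefore
$$\sum_z\big|Q(\ell,\sigma,z)-u\,y(\ell,\sigma)\,\nu_{|\sigma|}(z)\big|\le2\delta u\,y(\ell,\sigma)+O(1).$$
The total mass of $y$ is at most $\Delta$. The mirror constraint now yields
$$\sum_{\ell,\sigma,z}\big|Q(\ell,\sigma,z)-Q(\bar\ell,\bar\sigma,z)\big|\le4\delta\Delta u+O(1). \tag{9}$$

*Step 3: wiring.* As long as possible, join two free stubs that have mirror tags and lie in distinct communities not yet joined to each other. This keeps the graph simple.

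Suppose a stub is free at the end. Every free stub with its mirror tag lies in its own community or in one joined to it, so there are $O(1)$ of them. Moreover, joining never changes the difference between the numbers of free stubs with a tag and with its mirror. By (9), at most $4\delta\Delta u+O(1)$ stubs remain free.

Attach to each free stub a new follower with no other friend. These followers are the exceptional users. The resulting network has $|n-u|\le4\delta\Delta u+O(1)$ and $n_\tau=u\pi_\tau-O(1)$. It therefore $\varepsilon$-matches $\pi$ when $\delta$ is small and $u$ is large.

*Step 4: the histories come true.* The new followers move at once because $\beta\in\mathcal B$, so all their events are true. We show by induction on the date that every member event of every assigned history is true. The events that precede it in its history are of three kinds.

- A member event has an earlier date and is true by induction.
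- An outsider event at a stub attached to a new follower is true.
- An outsider event at a joined stub appears, with the same date, as a member event of the community at the other end, because the tags are mirrors. It is true by induction.

The event is thus justified by true events, and Lemma 1 shows that it is true. It follows that
$$R_{\mathbf B}(\beta)\ge u\sum_{\tau,h}x_{\tau h}\,a(h)-O(1).$$
Take $x$ optimal, let $u\to\infty$, and then let $\delta\to0$. The left side of (6) is at least $P_K(\beta)$. Together with Step 1, this proves the convergence, the error bound and (6).

*Step 5: the regulation.* On networks with degrees at most $\Delta$, the process depends on $\beta$ only through the inequalities
$$v(\beta)p^k\ge b_{\mathbf A}D-bm-b_{\mathbf B}f,\qquad 0\le k\le K_0,\quad0\le m\le D\le\Delta,\quad f\in\{0,1\}.$$
Let $\mathcal B_0$ consist of the points of $\mathcal B$ that equal $\beta'$ or turn one of these into an equality. Rounding $\beta\in\mathcal B$ up to the nearest point of $\mathcal B_0$ leaves $X(\beta)$ unchanged on every such network. By (6), it also leaves $P(\beta)$ unchanged.

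Since $\Gamma$ is nondecreasing in both arguments, the maxima in (2) and (7) can be taken over the finite set $\mathcal B_0$. A finite maximum commutes with the supremum and the limit in Definition 3. Lemma 2 gives $R_{\mathbf A}/n=r_{\mathbf A}+O(\varepsilon)$, and (7) follows. ∎

Inequality (8) holds at every network size, and its last term vanishes when the census is exact. The platform can therefore certify a regulation by adding up one score per community. Proposition 1 shows that these certificates come arbitrarily close to the best guarantee obtainable from the census by any method.

### C. Computation

A type can have a very large number of histories, but they need not be listed. The next statement is derived in Appendix B.

**Proposition 2.** *Fix $K$ and a bound on the number of members of a type. Then (4) is equivalent to a linear program whose size is polynomial in $\Delta$ and the number of types.*

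## IV. Discussion of Model Assumptions

### A. Exceptional Users

Definition 3 lets the census miss a vanishing fraction of users, as estimated statistics do. This matters for the lower bound, where a few followers with a single friend start the migration. They obey the same rule (1) as everyone else. We do not claim that $\rho_R$ is approached by networks that match the census with no error at all.

### B. Size of the Extremal Networks

The dates supplied by Lemma 3 are very large, and so are the networks in the proof of Proposition 1. At a given size, the upper bound (8) remains valid but may be conservative. For block models, Appendix C gives a much smaller construction. It uses about $\Delta/\varepsilon$ copies of any network that matches the census exactly, and it is optimal up to the error in Proposition 4.

### C. Scope of the Census

A finite census describes a sender with a positive fraction of followers. It does not cover a sender attached to one user of an infinite graph, as in the lines and trees of [1]. It records triangles and cliques inside communities, but not cycles that pass through several of them. We have also kept the payoff $c$ common to all users.

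## V. Applications to Prototypical Networks

### A. Block Models

A *block model* divides the users into blocks $J=1,\dots,M$ with rational proportions $\pi_J>0$. Each user in $J$ has follower status $f_J$ and exactly $D_{JL}$ friends in block $L$, where $\pi_JD_{JL}=\pi_LD_{LJ}$. Write $D_J(Z)=\sum_{L\in Z}D_{JL}$, and let $D_J\ge1$ be the total. Blocks $J$ and $L$ are adjacent if $D_{JL}>0$, and we assume that every block is connected to a follower block.

This is a census with one-member communities and classes $(J,L)$, whose mirrors are $(L,J)$. For a set $W$ of blocks, let $d_W(J)$ be the distance within $W$ from $J$ to a follower block, and put
$$r(W)=\sum_{J\in W}\pi_Jp^{d_W(J)}.$$
The labels are the distances within the set of all blocks, and $r_{\mathbf A}$ is the value of $r$ on that set.

Exactly matching networks exist for suitable large $n$. On them, induction on the rounds shows that all users of a block act alike. They consequently share one value of $\rho_{SE}$, which we call the *nominal regulation* $\rho_N$.

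On approximately matching networks, a block can split. Nevertheless, the worst case is again attained by whole blocks. Let $W^*(\beta)$ be the set of blocks whose member moves in some history of positive weight, at some feasible point of (4) with $K=K_0$.

**Proposition 3.** *For a block model, $P(\beta)=r(W^*(\beta))$ for all $\beta\in\mathcal B$. For fixed rational $\mu,c,p,b_{\mathbf A},b_{\mathbf B}$, the value $\rho_R$ can be computed exactly in time polynomial in $M$, $\Delta$ and the bit length of $\pi$.*

*Proof.* Consider a feasible point at any depth $K\ge K_0$. Deleting all events with finite levels above $K_0$ gives a feasible point at depth $K_0$, since such distant news is never needed in (3). Hence only blocks in $W^*$ move with positive weight.

By the mirror constraint, an outsider event of positive weight is also a member event of positive weight for the outsider's block. Induction on the level now shows that every positive-weight event of block $J$ has level at least $d_{W^*}(J)$. Thus $P_K\le r(W^*)$.

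For the converse, take $K=K_0$. Average feasible points so that every block of $W^*$ moves with positive weight, and average further over permutations of stubs of the same class. Regard $x_{Jh}/\pi_J$ as a probability law on histories. All stubs of class $(J,L)$ then have the same transcript law, which is the mirror of the law for $(L,J)$.

Draw $j$ histories independently, concatenate them, and keep only the first occurrence of each event. The result is a history, because justification is monotone. Each transcript is obtained by the same operation from $j$ independent transcripts, and this operation commutes with mirroring. The new laws are therefore feasible.

As $j\to\infty$, each block of $W^*$ moves with probability tending to one. By compactness, there is a feasible point $x^*$ at which each moves with probability one. Steps 2–4 of Proposition 1, applied to $x^*$, give networks in which all nonexceptional users of these blocks move. All but $O(\varepsilon n)$ of them have no exceptional user within distance $M$. Such a user in block $J$ has a path of movers of length $d_{W^*}(J)$ to a follower. Hence $P\ge r(W^*)$.

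For fixed rational parameters, $\gamma$ is bounded below independently of $\Delta$, so $K_0$ is bounded. Each set $W^*(\beta)$ with $\beta\in\mathcal B_0$ is found by solving $M$ programs of the size given in Proposition 2, each maximizing the weight with which one block moves. ∎

### B. A Minimum-Cut Formula

When each friendship is a small part of a user's utility, $W^*$ can be replaced by a simpler set. For $Z\subseteq W$, define
$$g_W(Z)=\sum_{J\in Z}\pi_J\Big[v(\beta)p^{d_W(J)}+b_{\mathbf B}f_J-b_{\mathbf A}D_J\Big]+b\,e_W(Z),$$
where
$$e_W(Z)=\sum_{J\in Z}\pi_J\Big[D_J(W\setminus Z)+\tfrac12D_J(Z)\Big]$$
counts, per user of the network, the friendships inside $W$ that have an end in $Z$.

**Definition 4.** *A set $W$ of blocks is self-sustaining at $\beta$ if $g_W(Z)\ge0$ for all $Z\subseteq W$.*

In words, every subgroup gains on average from moving, once the rest of $W$ and half of each member's friends inside the subgroup have moved. Counting each friendship once is the device used by Morris [5]. Set
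$$\kappa=\max_L\sum_{J\ne L:\,D_{LJ}>0}\Big\lceil\frac{\pi_J}{\pi_L}\Big\rceil,\qquad\eta=\frac{(\kappa+1)\,b}{(1-\mu)\,c\,p^{M-1}}.$$
The following is derived in Appendix C.

**Proposition 4.** *For a block model and each $\beta\in[0,\beta']$, there is a largest self-sustaining set $\widehat W(\beta)$, which is found by at most $M$ minimum cuts. Let*
$$\rho_C=\max_{\beta\in[0,\beta']}\Gamma\big(\beta,\,r(\widehat W(\beta))/r_{\mathbf A}\big).$$
*Then $\rho_C-\eta\le\rho_R\le\rho_C$.*

If all friend counts are multiplied by a common factor and both qualities are divided by it, then $\eta$ tends to zero as the factor grows. We can now compare the robust and nominal regulations.

**Proposition 5.** *For a block model:*

1. *$\rho_N=\lim_{\varepsilon\downarrow0}\inf\{\rho_{SE}(G):G\text{ $\varepsilon$-matches }\pi\}$.*
2. *If $b_{\mathbf A}D_J>\mu(1-c)+b_{\mathbf B}$ for all follower blocks, then $\rho_N=0$.*
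3. *If $b_{\mathbf B}\ge b_{\mathbf A}$, then $\rho_R\ge\beta'-\eta$.*

*Proof.* Let $W_t$ be the set of blocks that have moved after $t$ rounds on an exactly matching network. It is constant from $t=M$ on. In an $\varepsilon$-matching network, a user of a block in $W_t$ moves by round $t$ if no exceptional user lies within distance $tM$. This follows by induction, since the friends and the news path that justify the nominal move lie within distance $M$.

Thus $R_{\mathbf B}(\beta)/n\ge r(W_M)-O(\varepsilon)$ for all $\beta$. Exactly matching networks attain $r(W_M)$. With Lemma 2, this proves 1).

Under the condition in 2), nobody moves in the first round. Under the condition in 3), the set of all blocks is self-sustaining at $\beta'$, because $e_W(Z)\ge\frac12\sum_{J\in Z}\pi_JD_J$ for this set and $b/2\ge b_{\mathbf A}$. Hence $\rho_C=\beta'$, and Proposition 4 applies. ∎

Under the scaling above, conditions 2) and 3) can hold together with $\eta$ arbitrarily small. The nominal analysis then permits any regulation, while almost none is safe. This remains so when the cohesion $D_{JJ}/D_J$ of every block is arbitrarily close to one.

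### C. Regular Networks, Cliques and Hubs

*1) Regular network.* Take a single block of followers with $D$ friends each, and let $\beta\in\mathcal B$. At the point $x^*$, the mirror constraint implies that a mover has at most $D/2$ earlier friends on average. The block can therefore move only if $\lfloor D/2\rfloor$ friends suffice in (3).

This condition is also sufficient. A $D$-regular graph has an orientation with all in-degrees at least $\lfloor D/2\rfloor$, and the row of copies in Appendix C applies to it. Hence
$$\rho_R=\max\Big\{0,\frac{\mu(1-c)-v_R}{(1-\mu)c}\Big\},$$
$$v_R=\max\big\{0,\ b_{\mathbf A}-b_{\mathbf B},\ b_{\mathbf A}\lceil D/2\rceil-b_{\mathbf B}(\lfloor D/2\rfloor+1)\big\}.$$

Take $\mu=0.2$ and $c=0.3$ as in [1], so that $\beta'=7/12$. Let $b_{\mathbf A}=0.02$, $b_{\mathbf B}=0.01$ and $D=10$. Then $\rho_N=0$ but $\rho_R=5/12$, although the incumbent's quality is twice the rival's.

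*2) Cliques.* Keep these payoff parameters. Suppose the census shows that users form cliques of eleven followers, with at most one outside friend per member. The first member of a clique to move would need $v(\beta)\ge10b_{\mathbf A}-2b_{\mathbf B}=0.18$. Since $v(\beta)\le0.14$, we get $\rho_R=0$. Small, tightly knit communities thus protect the platform under every wiring between them.

*3) Hubs.* Let block 1 consist of followers with six friends each, all in block 2. Users in block 2 are not followers, and each has one friend in block 1 and two in block 2. Take $p=0.4$, $b_{\mathbf B}=0$ and $b_{\mathbf A}=\mu(1-c)/5$, so that $v(\beta)\le5b_{\mathbf A}$.

At $\beta=\beta'/5$ we have $v=4b_{\mathbf A}$. For $W=\{1,2\}$, the values of $7g_W(Z)/b_{\mathbf A}$ on $\{1\}$, $\{2\}$ and $\{1,2\}$ are $4$, $3.6$ and $1.6$. Hence $\rho_C\ge\beta'/5$.

However, a user in block 2 cannot move before its follower friend, because news from any other direction is worth at most $0.8b_{\mathbf A}$. A follower, in turn, needs one friend to move first. So $W^*=\emptyset$ and $\rho_R=0$. Counting friendships misses this deadlock, while program (4) detects it.

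## VI. Discussion and Conclusion

We determined the strictest regulation that a dominant platform can guarantee from a finite census that is accurate up to a vanishing fraction of users. Every locally consistent distribution of community histories can be realized, up to a vanishing error, by an actual migration. As a result, the worst case is given by linear programs, and additive community scores certify it.

For block models, the regulations compatible with the statistics have $\rho_N$ and $\rho_R$ as their extremes, and the gap can cover almost all of $[0,\beta']$. Knowing that large blocks are cohesive does not close this gap. Knowing the internal wiring of small communities can, and the programs measure how much stricter a regulation that knowledge permits.

## Appendices

### A. Lemmata for Proposition 1

**Lemma 1.** *Let $K\ge K_0$, and consider a network with degrees at most $\Delta$. An event justified by a set of true events is true. Moreover, the true events can be listed so that each is justified by its predecessors.*

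*Proof.* Write $X=X(\beta)$. If all events in $S$ are true, then $N_i(X)\ge m_i(S)$ and $d_{X\cup\{i\}}(i)\le k_i(S)$. Since $X$ is a fixed point of (1), the first claim follows.

For the second, suppose we have listed the set $S_t$ of events $(j,k)$ with $j\in X_t$ and $d_{X_t}(j)\le k$. Let $i\in X_{t+1}\setminus X_t$ and $d=d_{X_t\cup\{i\}}(i)$. Then $m_i(S_t)=N_i(X_t)$. If $d\le K$, then $k_i(S_t)=d$. If $d>K$, then $i$ is not a follower and its news term is less than $\gamma$, so (1) holds without that term. In both cases $S_t$ justifies $(i,\infty)$.

Append these moves, followed by the other events of $S_{t+1}\setminus S_t$ in increasing order of level. Each of the latter concerns a follower or is preceded by a friend's event of lower level, so it is justified. Induction on $t$ completes the proof. ∎

**Lemma 2.** *If a network $\varepsilon$-matches $\pi$, then $R_{\mathbf A}/n=r_{\mathbf A}+O(\varepsilon)$, with a constant depending only on $\pi$ and $\Delta$.*

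*Proof.* Let $\bar d$ be the largest label. All but at most $(\Delta+1)^{\bar d}\varepsilon n$ users have no exceptional user within distance $\bar d$. From such a user $i$, following decreasing labels reaches a follower in $d_i$ steps. No shorter path exists, because a label exceeds a friend's label by at most one. The true distance is therefore $d_i$, and condition 3) of Definition 2 gives the claim. ∎

**Lemma 3** (Gravin, Sun and Tang [14, Lemma 2.4]). *For every $H$ and $\delta>0$, there is a finitely supported distribution of positive integers $t_1<\dots<t_H$ with the following property. For all $I,I'\subseteq\{1,\dots,H\}$ with $|I|=|I'|$, the laws of $(t_j)_{j\in I}$ and $(t_j)_{j\in I'}$ are within total variation distance $\delta$.*

### B. Derivation of Proposition 2

Build a history of a type in stages. First choose the sequence $\omega$ of member events. Then, for each stub in turn, choose a sequence of events of its outsider and their positions relative to $\omega$. Each stage has a bounded number of options. The relative order of events of different outsiders affects neither justification nor transcripts.

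For every event of $\omega$, record two quantities over the stubs of its member that have been processed so far. One is the number of outsiders that move before the event, and the other is the least level of an outsider event before it. There are at most $((\Delta+1)(K+2))^{|\omega|}$ records. The final record and $\omega$ determine whether all member events are justified.

Histories thus correspond, up to irrelevant orderings, to source–sink paths in an acyclic graph of polynomial size. The first arc determines $a(h)$ and which members move, and each later stage determines one transcript. Replace the weights $x_{\tau h}$ by a flow of value $\pi_\tau$ in this graph. The objective and $y$ are linear in the flow, and every flow decomposes into paths. The two programs are therefore equivalent. ∎

### C. Derivation of Proposition 4

*The largest self-sustaining set.* We have
$$e_W(Z)=\tfrac12\sum_{J\in Z}\pi_JD_J(W)+\tfrac12\sum_{J\in Z}\pi_JD_J(W\setminus Z).$$
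Thus $g_W$ is an additive function plus a cut function, and one minimum cut gives an inclusion-minimal minimizer $Z$. Start with all blocks in $W$. While $g_W(Z)<0$, delete $Z$ from $W$ and repeat. The final set is self-sustaining.

Let $W'\subseteq W$ be self-sustaining, and put $Z'=Z\cap W'$. Distances in $W$ are no longer than in $W'$, and no friendship inside $W'$ touches $Z\setminus Z'$. Hence
$$g_W(Z)-g_W(Z\setminus Z')\ge g_{W'}(Z')\ge0.$$
Minimality forces $Z'=\emptyset$. No block of a self-sustaining set is ever deleted, so the final set is the largest one.

*Upper bound.* Let $\beta\in\mathcal B$ and $Z\subseteq W^*$. Sum (3) over the moves of the blocks in $Z$, with the weights $x^*$ from the proof of Proposition 3. That proof shows that $k_i(S)\ge d_{W^*}(J)$ for a member of block $J$, and that no outsider from a block outside $W^*$ moves.

Among the stubs with both blocks in $Z$, the mirror constraint gives equal weight to "out moves first" and "in moves first". The weighted sum of the counts $m_i(S)$ is therefore at most $e_{W^*}(Z)$, which gives $g_{W^*}(Z)\ge0$. Thus $W^*\subseteq\widehat W$, and Propositions 1 and 3 yield $\rho_R\le\rho_C$.

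*Lower bound.* Each set of blocks is self-sustaining on a closed set of values of $\beta$, so some $\beta$ attains $\rho_C$. If $\beta<\eta$, then $\rho_C\le\beta<\eta$ and there is nothing to prove. Otherwise put $\tilde\beta=\beta-\eta$. Then
$$v(\tilde\beta)=v(\beta)+(\kappa+1)\,b\,p^{1-M}, \tag{10}$$
and in particular $\tilde\beta\in\mathcal B$.

Obtain $W$ from $\widehat W(\beta)$ by dropping the blocks at infinite distance. They have no friends in the remaining blocks, so $W$ is self-sustaining at $\beta$ and has the same value of $r$. For $J\in W$, set
$$q_J=\big(b_{\mathbf A}D_J-b_{\mathbf B}f_J-v(\beta)p^{d_W(J)}\big)/b .$$
Definition 4 says that $\sum_{J\in Z}\pi_Jq_J\le e_W(Z)$ for all $Z\subseteq W$.

Let $G_0$ match the block model exactly, and let $Y$ be its users in the blocks of $W$. By the max-flow min-cut theorem, the friendship mass between each pair of blocks in $W$ can be shared between the two so that block $J$ receives at least $\pi_Jq_J$ in total. Spreading these shares evenly divides each edge inside $Y$ between its ends, with every user of block $J$ receiving at least $q_J$. Integrality of flows then gives an orientation with in-degrees at least $\lfloor q_J\rfloor$, as in Hakimi's theorem [15].

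For each non-follower block $J\in W$, choose an adjacent $L\in W$ with $d_W(L)=d_W(J)-1$. Let each user of $J$ select a friend in $L$ as its parent. The uniform fractional selection puts load $D_{LJ}/D_{JL}=\pi_J/\pi_L$ on each user of $L$. By integrality, the selections can be made so that nobody has more than $\kappa$ children in total. Redirect every parent edge toward the child. Each user of block $J$ retains in-degree at least $q_J-\kappa-1$.

Now place $T$ copies of $G_0$ in a row, in the manner of spatial coupling [11]. Keep the edges not contained in $Y$ within each copy. Replace the copies of each oriented edge $j\to i$ by edges from $j$ in copy $t$ to $i$ in copy $t+1$. Attach a new follower with no other friend to each loose end in the first and last copies. The resulting network $(\Delta/T)$-matches the block model.

We claim that at $\tilde\beta$, every copy of a user of block $J\in W$ moves and ends at distance at most $d_W(J)$. The new followers move at once. By induction along the row, all in-neighbors of the user move. If the user is not a follower, one of them is its parent or a new follower replacing the parent, and is at distance at most $d_W(J)-1$. At the final set, the left side of (1) is therefore at least
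$$b(q_J-\kappa-1)+b_{\mathbf B}f_J+v(\tilde\beta)p^{d_W(J)}\ \ge\ b_{\mathbf A}D_J,$$
by (10) and $d_W(J)\le M-1$. This proves the claim.

Letting $T\to\infty$ gives
$$\rho_R\ge\Gamma\big(\beta-\eta,\ r(W)/r_{\mathbf A}\big)\ge\rho_C-\eta,$$
where the last step uses $r(W)\le r_{\mathbf A}$. ∎
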